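# A Short Proof of the 4+3 Phases of Compute-Optimal Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paquette, Paquette, Xiao and Pennington determined, up to constants, the deterministic equivalent of the loss of one-pass SGD on power-law random features, and deduced a compute-optimal phase diagram. Their proof requires asymptotics for a self-consistent equation along complex contours close to the spectrum. We give an elementary proof. An exact formula for a weighted variance of each spectral measure gives all four terms of the scaling law through Chebyshev-type inequalities, and one induction then solves the Volterra equation. The argument does not need the restrictions $\alpha>1/4$ and $\beta<1+2\alpha$. One intermediate lower bound in the original statement fails when $2\alpha<1$. We prove its sharp replacement, which leaves the scaling law and the phase diagram unchanged.

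## 1 Introduction

Training a model with $d$ parameters for $r$ steps at batch size $B$ costs about $\mathfrak f=rBd$ operations. At a fixed budget, a larger model must therefore be trained for fewer steps. Experiments suggest that the best compromise follows a power law in $\mathfrak f$ [2, 3].

Paquette, Paquette, Xiao and Pennington [1] computed this compromise for *power-law random features* (PLRF). They showed that the loss is comparable to a sum of four terms, which represent gradient descent on the population features, distortion by the random embedding, model capacity, and SGD noise. Their proof resolves the spectrum of the embedded covariance in great detail, although the conclusion holds only up to constants. We ask: *how much must one know about the spectrum to prove the scaling law?*

**Main contributions.** We show that two integrals per population mode suffice. The deterministic equivalent replaces each population eigenvalue $\lambda_j$ by a probability measure $\mu_j$ with mean $\lambda_j$. A short calculation (Lemma 2.2) gives

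$$\int\frac{(x-\lambda_j)^2}{x+s}\,\mu_j(dx)\asymp\frac{\lambda_j}{d}\sum_k\frac{\lambda_k}{\lambda_k+s}$$

at every scale $s$ that training reaches before the loss saturates. From this we prove the main theorem of [1] (Theorem 2.1 there and here), the four-term scaling law, and the compute-optimal exponents in every phase.

*Spectral estimates.* Appendices E–G of [1] analyze the self-consistent equation in three regions of the complex plane. They use a stability lemma, estimates of nearly singular lattice sums, and a contour with several pieces. We replace this analysis by pointwise inequalities integrated against $\mu_j$. Complex variables serve only to define the $\mu_j$ and to find their support and mean. The only research result we quote is the classical existence theorem for these measures.

*The Volterra equation.* A single induction replaces Kesten's lemma, the subexponential estimate for the kernel, and the separate analysis of the loss in each phase.

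**Related work.** The model goes back to [4], and its gradient flow was studied in [5]. The Volterra equation below, the four terms and the phase diagram are all taken from [1], which is the closest work to ours. Ferbach et al. [6] express the same deterministic equivalent through forcing and kernel measures, obtained by Stieltjes inversion, in order to study momentum. Wang, Liu and Chen [7] relate the decay of the forcing and kernel functions to the mass of such measures near zero. They also treat label noise, schedules and $\alpha<1/4$, so we claim no priority for that range. We adopt the viewpoint of measures from these papers. To our knowledge, estimating them through a weighted variance is new.

Other work addresses the random model itself. This includes risk bounds up to constants [8, 9], sharp asymptotics through a resolvent expansion that captures the distortion term [10], and quantitative deterministic equivalents for trace-class covariances [11]. Like the theorem of [1], our results concern the deterministic equivalent.

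Several of our tools are standard. Evaluating the self-consistent equation at negative arguments is the usual approach to ridge regression [12, 13], and the sum displayed above is the effective dimension of [14]. Comparing a transform at two scales to bound a measure from below is a Tauberian device [15]; see [16] for a generating-function approach to SGD. Splitting a convolution into recent and old contributions is routine in renewal theory [17], and is also used in [1].

### 1.1 Problem Setup: One-pass SGD on the PLRF Model

Let $\lambda_j=j^{-2\alpha}$ and $b_j=j^{-\beta}$ for $1\le j\le v$, and let $D=\operatorname{Diag}(\lambda_j)$. A sample is $X\sim N(0,D)$, with label $\langle X,b\rangle$. The matrix $W\in\mathbb R^{v\times d}$ has independent $N(0,1/d)$ entries, and the loss of $\theta\in\mathbb R^d$ is $\mathbb E_X\langle X,W\theta-b\rangle^2$.

**Assumption 1 (Exponents).** We have $\alpha>0$, $\rho:=2\alpha+2\beta-1>0$, $\alpha\notin\{\frac14,\frac12\}$ and $\beta\ne\frac12$.

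The three excluded lines are also excluded in [1].

**Definition 1.1 (Admissible dimensions).** Fix $1<c_0<c_1$. The pair $(v,d)$ is admissible if $v\ge c_0d$ and, when $2\alpha<1$, also $v\le c_1d$. When $2\alpha>1$ we allow $v=\infty$.

All dimensions below are admissible. In particular, $\operatorname{Tr}D\asymp d^{(1-2\alpha)_+}$.

**Algorithmic set-up.** SGD starts at $\theta_0=0$ and uses $B$ fresh samples at each step:

$$\theta_{r+1}=\theta_r-\gamma\sum_{i=1}^B W^TX_r^i\,\langle X_r^i,W\theta_r-b\rangle .$$

**Notation.** Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha,\beta,c_0,c_1$ and the number $\kappa$ in Theorem 2.1. We assume $d\ge d_0$, where $d_0$ is such a constant. Convolution means $(f*g)(r)=\sum_{u=0}^{r-1}f(r-1-u)g(u)$.

## 2 Dynamics of the Loss

**Deterministic equivalent.** Let $m(z)$ be the solution of

$$m(z)=\Big(1+\frac1d\sum_{j=1}^v\frac{\lambda_j}{\lambda_jm(z)-z}\Big)^{-1}\tag{1}$$

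with $\operatorname{Im}m(z)<0$ for $\operatorname{Im}z>0$, continued analytically off the spectrum. Put

$$\mathscr R_j(z)=\frac1{\lambda_jm(z)-z},\qquad q(z)=1-2\gamma Bz+\gamma^2B(B+1)z^2 .$$

The *forcing function* and *kernel function* of [1] are

$$\mathscr F(r)=\sum_j\lambda_jb_j^2\,\frac{-1}{2\pi i}\oint\mathscr R_j(z)q(z)^r\,dz,\qquad 
\mathscr K(r)=\gamma^2B\sum_j\frac{-1}{2\pi i}\oint\mathscr R_j(z)z^2q(z)^r\,dz,\tag{2}$$

where the contour surrounds all singularities. The deterministic equivalent of the expected loss is the solution of the Volterra equation

$$\mathscr P=\mathscr F+\mathscr K*\mathscr P.\tag{3}$$

Write $\|\mathscr K\|=\sum_{u\ge0}\mathscr K(u)$ for the kernel norm and $\|\mathscr K\|_r=\sum_{u<r}\mathscr K(u)$ for its partial sums. The convergence threshold in [1] is given by $\gamma(B+1)<2$ and $\|\mathscr K\|<1$. The theorem there assumes half of this threshold, which is the case $\kappa=\frac12$ below.

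**Theorem 2.1 (Solution of the Volterra equation up to constants).** *Fix $\kappa<1$, and suppose that $\gamma(B+1)\le1$ and $\|\mathscr K\|\le\kappa$. There is a constant $C$ such that, whenever $\gamma Br\ge1$,*

$$\mathscr F(r)+(\mathscr K*\mathscr F)(r)\le\mathscr P(r)\le\mathscr F(r)+C\,(\mathscr K*\mathscr F)(r),\tag{4}$$

$$(\mathscr K*\mathscr F)(r)\asymp\|\mathscr K\|_r\,\mathscr F(r)+\frac{\mathscr K(r)}{\gamma B},\tag{5}$$

$$\mathscr P(r)\asymp\mathscr F(r)+\frac{\mathscr K(r)}{\gamma B}.\tag{6}$$

*If $2\alpha>1$, then moreover $\|\mathscr K\|_r\asymp\|\mathscr K\|$ and $1-\|\mathscr K\|_r/\|\mathscr K\|\lesssim(\gamma Br)^{-1+1/(2\alpha)}$.*

The proof is in Section A.

**Remark 2.1 (Comparison with the original statement).** Theorem 2.1 of [1] assumes in addition that $\alpha>\frac14$, $\beta<1+2\alpha$, and $\gamma Br>M$ for a large constant $M$. It asserts (4), and it asserts (5) without the factor $\|\mathscr K\|_r$. The upper bound in that form follows from (5). So does the lower bound when $2\alpha>1$, under the convention of [1] that $\|\mathscr K\|\asymp1$.

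For $\frac14<\alpha<\frac12$, the lower bound is false without the factor. Fix any $M$ and choose $r$ with $M<\gamma Br\le M+1$. By Proposition 2.1 below, $\mathscr F(r)$ stays bounded away from zero as $d\to\infty$, while

$$(\mathscr K*\mathscr F)(r)\le r\mathscr K(0)\mathscr F(0)\lesssim(M+1)\gamma\lesssim(M+1)d^{2\alpha-1}\to0 .$$

Thus (5) is the correct form. The phase diagram rests on (6), which is unaffected.

### 2.1 Forcing and kernel functions

The first lemma puts the deterministic equivalent in terms of measures. The second is the key observation. Both are proved in Section C.

**Lemma 2.1 (Spectral measures).** *For each $j$ there is a probability measure $\mu_j$ on $[0,\frac32]$, with mean $\lambda_j$, such that $\mathscr R_j(z)=\int(x-z)^{-1}\mu_j(dx)$. Also, $0<m(-s)\le1$ for $s>0$.*

**Lemma 2.2 (Weighted variance).** *For $s>0$ let*

$$V_j(s)=\int\frac{(x-\lambda_j)^2}{x+s}\,\mu_j(dx),\qquad\varepsilon(s)=\frac1d\sum_{k=1}^v\frac{\lambda_k}{\lambda_k+s}.$$

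*If $\varepsilon(s)\le\frac12$, then $\frac12\lambda_j\varepsilon(s)\le V_j(s)\le2\lambda_j\varepsilon(s)$ for every $j$.*

After $r$ steps, the filter $q^r$ has damped the spectrum above the scale

$$s_r=\frac2{2+\gamma Br}.$$

Let $p=\rho/(2\alpha)$. Let $\chi=1$ if $2\alpha>1$ and $2\beta>1$, and let $\chi=0$ otherwise. Define

$$\Phi(s)=s^p+\chi\,d^{-1}s^{1-1/(2\alpha)}+d^{-2\alpha+(1-2\beta)_+},\qquad
\Psi(s)=\begin{cases}s^{2-1/(2\alpha)},&\alpha>\frac14,\\ d^{1-4\alpha},&\alpha<\frac14.\end{cases}$$

**Proposition 2.1 (Orders of $\mathscr F$ and $\mathscr K$).** *Suppose $\gamma(B+1)\le1$. Then $\mathscr F$ and $\mathscr K$ are nonnegative and nonincreasing, $\|\mathscr K\|\asymp\gamma\operatorname{Tr}D$, and for all $r\ge0$,*

$$\mathscr F(r)\asymp\Phi(s_r),\qquad\mathscr K(r)\lesssim\gamma^2B\,\Psi(s_r).$$

*There is a constant $c_*>0$ such that $\mathscr K(r)\gtrsim\gamma^2B\,\Psi(s_r)$ whenever $\gamma Br\le c_*d^{2\alpha}$.*

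Section D derives this from the two lemmas. The finer analysis in [1] also gives leading constants for $\mathscr F$ and $\mathscr K$ at intermediate times. These are not part of Theorem 2.1, and we do not compute them.

## 3 The Phase Diagram

The three terms of $\Phi$ correspond to the aligned, distorted and capacity components $\mathscr F_{pp},\mathscr F_{ac},\mathscr F_0$ of [1]. The term $\gamma\Psi$ corresponds to the SGD noise $\mathscr K_{pp}/(\gamma B)$. Section A.2 recalls these functions and proves the following.

**Corollary 3.1 (Scaling law).** *Under the hypotheses of Theorem 2.1, for $\gamma Br\ge1$,*

$$\mathscr P(r)\asymp\Phi(s_r)+\gamma\Psi(s_r)\asymp
\begin{cases}\mathscr F_{pp}(r)+\mathscr F_{ac}(r)+\mathscr F_0+\frac1{\gamma B}\mathscr K_{pp}(r),&\alpha>\frac14,\\[2pt]
\mathscr F_{pp}(r)+\mathscr F_0,&\alpha<\frac14.\end{cases}$$

### 3.1 Compute-optimal exponents

Fix $B$. For each $d\ge d_0$, choose an admissible $v$ and a learning rate that satisfies the hypotheses of Theorem 2.1 and is at least a fixed multiple of $1/\operatorname{Tr}D$. Constants may now also depend on $B$ and on this multiple. Let $d^\star(\mathfrak f)$ minimize $\mathscr P(\lfloor\mathfrak f/(Bd)\rfloor)$ over $d$, and let $\mathscr P^\star(\mathfrak f)$ be the minimum.

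**Corollary 3.2 (The 4+3 phases).** *As $\mathfrak f\to\infty$, we have $d^\star\asymp\mathfrak f^{\,\xi}$ and $\mathscr P^\star\asymp\mathfrak f^{-\eta}$, with the exponents in Table 1.*

| Phase | Region | $\xi$ | $\eta$ |
|---|---|---|---|
| Ia | $\alpha>\frac12,\ \beta<\frac12$ | $\frac1{2\alpha+1}$ | $\frac\rho{2\alpha+1}$ |
| Ib | $\alpha<\frac12,\ \beta<\frac12$ | $\frac12$ | $\frac\rho2$ |
| Ic | $\alpha<\frac14,\ \beta>\frac12$ | $\frac{\rho}{2(3\alpha+2\beta-2\alpha\beta-1)}$ | $\frac{\alpha\rho}{3\alpha+2\beta-2\alpha\beta-1}$ |
| II | $\frac12<\beta<\alpha$ | $\frac\beta{\alpha+\beta}$ | $\frac\rho{2(\alpha+\beta)}$ |
| III | $\frac12<\alpha<\beta$ | $\frac12$ | $1-\frac1{4\alpha}$ |
| IVa | $1-\frac1{\sqrt2}<\alpha<\frac12<\beta$ | $\frac12$ | $\alpha$ |
| IVb | $\frac14<\alpha<1-\frac1{\sqrt2},\ \beta>\frac12$ | $\frac{\beta-\alpha}{2\beta-\alpha-2\alpha\beta}$ | $\frac{(1-2\alpha)\rho}{2(2\beta-\alpha-2\alpha\beta)}$ |

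**Table 1: Compute-optimal exponents**, with $\rho=2\alpha+2\beta-1$. See Section B for the proof.

These are the exponents found in [1], where Phase Ic and the part of Phase Ib with $\alpha<\frac14$ were conjectural.

**Conclusion.** The PLRF scaling law follows from the means of the measures $\mu_j$ and their Stieltjes transforms on the negative axis. Centering each measure at its own mean separates the population term from the distortion caused by the embedding, so the fine structure of the spectrum is never needed.

# Supplementary material

**Outline.** Section A deduces Theorem 2.1 and Corollary 3.1 from the estimates of the forcing and kernel functions. Section B computes the exponents. Sections C and D, which use nothing from Sections A and B, prove Lemmas 2.1 and 2.2 and Proposition 2.1. Throughout, $a=\gamma B\le1$.

## A Solving the Volterra equation

### A.1 Proof of Theorem 2.1

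Abbreviate $k_r=\|\mathscr K\|_r$, $\Phi_r=\Phi(s_r)$, $\Psi_r=\Psi(s_r)$ and $G_r=\Phi_r+\gamma\Psi_r$. Every power of $s$ in $\Phi$ and $\Psi$ has exponent in $[0,\omega]$, where $\omega=\max\{p,2\}$. Since $a\le1$,

$$s_u\le\frac{r+1}{u+1}\,s_r\qquad(0\le u\le r).\tag{7}$$

**Step 1: the accumulated loss.** Summing (3) gives $\sum_{u<r}\mathscr P(u)\le\sum_{u<r}\mathscr F(u)+\kappa\sum_{u<r}\mathscr P(u)$. The sum $\sum_{u<r}s_u^\sigma$ is $O(1/a)$ if $\sigma>1$, and by (7) it is $O(rs_r^\sigma)$ if $0\le\sigma<1$. No exponent in $\Phi$ equals $1$, because $\beta\ne\frac12$. Hence

$$\sum_{u<r}\mathscr P(u)\lesssim\frac1a+r\Phi_r.\tag{8}$$

**Step 2: the upper bound.** Fix $\delta\in(0,1)$ so small that $\kappa':=\kappa(1-\delta)^{-\omega}<1$. Call a time $u<r$ *recent* if $u+1\ge(1-\delta)(r+1)$, and *old* otherwise.

For old $u$, the lag $\ell=r-1-u$ satisfies $\ell+1>\delta(r+1)$. Proposition 2.1 and (7) give $\mathscr K(\ell)\lesssim a\gamma\Psi_r$, and monotonicity gives $\mathscr K(\ell)\le k_r/(\ell+1)\lesssim k_r/r$. By (8), the old times contribute at most a constant times

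$$\min\Big\{a\gamma\Psi_r,\frac{k_r}r\Big\}\Big(\frac1a+r\Phi_r\Big)\le\gamma\Psi_r+k_r\Phi_r$$

to the convolution. Thus, with an empty maximum read as zero,

$$(\mathscr K*\mathscr P)(r)\le k_r\max_{u\text{ recent}}\mathscr P(u)+C_1(k_r\Phi_r+\gamma\Psi_r).\tag{9}$$

In particular, $\mathscr P(r)\le C_2G_r+\kappa\max_{u\text{ recent}}\mathscr P(u)$ for all $r\ge0$. For recent $u$, (7) gives $G_u\le(1-\delta)^{-\omega}G_r$. Induction on $r$ now shows that $\mathscr P(r)\le C_2G_r/(1-\kappa')$. Inserting this in (9) and using $k_r\le1$, we get

$$(\mathscr K*\mathscr P)(r)\lesssim k_r\Phi_r+\gamma\Psi_r.\tag{10}$$

**Step 3: the lower bound.** Let $ar\ge1$. There are at least $1/a$ integers $u$ with $0\le u<1/a$. Each has $u<r$ and $\mathscr F(u)\gtrsim1$. Monotonicity of $\mathscr F$ and of $\mathscr K$ gives, respectively,

$$(\mathscr K*\mathscr F)(r)\ge k_r\mathscr F(r),\qquad(\mathscr K*\mathscr F)(r)\ge\mathscr K(r)\sum_{u<r}\mathscr F(u)\gtrsim\frac{\mathscr K(r)}a.\tag{11}$$

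**Step 4: the bounds match.** If $ar\le c_*d^{2\alpha}$, then $\gamma\Psi_r\lesssim\mathscr K(r)/a$ by Proposition 2.1. Otherwise $r_*:=\lfloor c_*d^{2\alpha}/a\rfloor<r$, and

$$k_r\ge(r_*+1)\mathscr K(r_*)\gtrsim d^{2\alpha}\gamma\Psi_{r_*}\ge d^{2\alpha}\gamma\Psi_r .$$

Since $\mathscr F(r)\gtrsim d^{-2\alpha}$, this gives $\gamma\Psi_r\lesssim k_r\mathscr F(r)$. In both cases, the inequality $\mathscr P\ge\mathscr F$ together with (10) and (11) yields

$$(\mathscr K*\mathscr F)(r)\le(\mathscr K*\mathscr P)(r)\lesssim k_r\Phi_r+\gamma\Psi_r\lesssim k_r\mathscr F(r)+\frac{\mathscr K(r)}a\lesssim(\mathscr K*\mathscr F)(r).\tag{12}$$

All these quantities are therefore comparable. With (3), this proves (4), (5) and (6).

Finally, let $2\alpha>1$. Proposition 2.1 gives $\|\mathscr K\|\asymp\gamma$ and $k_r\ge\sum_{u<1/a}\mathscr K(u)\gtrsim\gamma$. It also gives

$$\|\mathscr K\|-k_r\lesssim a\gamma\sum_{u\ge r}(au)^{-2+1/(2\alpha)}\lesssim\gamma(ar)^{-1+1/(2\alpha)}.\qquad\blacksquare$$

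**Remark A.1.** The appendix of [1] restates the lower bound in (5) with the coefficient $(1-\epsilon)\|\mathscr K\|$ in front of $\mathscr F(r)$, for $ar$ large and with constants depending on $\epsilon$. For $2\alpha>1$, this follows from the last display by averaging the two bounds in (11) with weights $1-\epsilon/2$ and $\epsilon/2$.

### A.2 Proof of Corollary 3.1

The first comparison follows from (3) and (12). For the second, note that $I_\sigma:=\int_0^1y^{\sigma-1}e^{-2ary}\,dy\asymp s_r^\sigma$ for fixed $\sigma>0$. The components in [1] are

$$\mathscr F_{pp}=\frac{I_p}{2\alpha},\qquad\mathscr K_{pp}=\frac{\gamma^2B}{2\alpha}I_{2-1/(2\alpha)},\qquad\mathscr F_{ac}=\frac{c_\beta}{2\alpha d}\int_{d^{-2\alpha}}^1y^{-1/(2\alpha)}e^{-2ary}\,dy,$$

where $c_\beta=\sum_jj^{-2\beta}$ if $2\beta>1$ and $c_\beta=0$ otherwise. The component $\mathscr F_0$ is the contribution of the pole at zero in (2), namely $\sum_j\lambda_jb_j^2\mu_j(\{0\})$. Letting $s\downarrow0$ in Proposition D.1 shows that $\mathscr F_0\asymp\Phi(0)\ge d^{-2\alpha}$.

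If $\chi=1$, extending the integral in $\mathscr F_{ac}$ down to zero changes $\mathscr F_{ac}$ by $O(d^{-2\alpha})$. If $\chi=0$, then $\mathscr F_{ac}=O(d^{-2\alpha})$. Hence $\mathscr F_{pp}+\mathscr F_{ac}+\mathscr F_0\asymp\Phi(s_r)$, and $\mathscr F_{ac}$ can be omitted when $\chi=0$.

For $\alpha>\frac14$ we have $\mathscr K_{pp}/a\asymp\gamma\Psi(s_r)$. For $\alpha<\frac14$, the bound $\gamma\lesssim1/\operatorname{Tr}D$ gives $\gamma\Psi\lesssim d^{-2\alpha}\lesssim\mathscr F_0$. $\blacksquare$

## B Compute-optimal curves

*Proof of Corollary 3.2.* A model size for which $ar<1$ has loss $\mathscr P\ge\mathscr F\gtrsim1$. It cannot be optimal for large $\mathfrak f$, since the choices below have loss tending to zero.

For the other model sizes, put $n=(ar)^{1/(2\alpha)}$. We have $\gamma\asymp d^{-(1-2\alpha)_+}$, so the budget constraint is

$$\mathfrak f\asymp n^{2\alpha}d^{1+(1-2\alpha)_+}.\tag{13}$$

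By Corollary 3.1, the loss is comparable to the largest of

$$T_{pp}=n^{-\rho},\qquad T_{ac}=\chi\,\frac{n^{1-2\alpha}}d,\qquad T_0=d^{-2\alpha+(1-2\beta)_+},\qquad T_K=\gamma n^{1-4\alpha},$$

with $T_K$ omitted when $\alpha<\frac14$. At fixed $\mathfrak f$, each term is comparable to a power of $d$:

- $T_{pp}$ increases and $T_0$ decreases.
- $T_{ac}\asymp\chi\,\mathfrak f^{-1+1/(2\alpha)}d^{-1/(2\alpha)}$ decreases.
- $T_K$ increases if $2\alpha>1$. If $\frac14<\alpha<\frac12$, then $T_K\asymp\mathfrak f^{-2+1/(2\alpha)}d^{4-2\alpha-1/\alpha}$. This increases for $\alpha>1-1/\sqrt2$ and decreases for $\alpha<1-1/\sqrt2$.

Suppose that at some $\bar d$ an increasing term and a decreasing term are comparable and dominate the others. Then the loss at $d$ is at least a constant times $\max\{d/\bar d,\bar d/d\}^c$ times the loss at $\bar d$, for some $c>0$. Hence $d^\star\asymp\bar d$. The following table gives such a point in each phase, in the form $n\asymp d^\nu$. In every row $0<\nu\le1$.

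| Phase | Increasing, decreasing | $\nu$ | Remaining terms |
|---|---|---|---|
| Ia, Ib | $T_{pp},\ T_0$ | $1$ | $T_K\lesssim d^{-2\alpha}\le T_0$ |
| Ic | $T_{pp},\ T_0$ | $2\alpha/\rho$ | none |
| II | $T_{pp},\ T_{ac}$ | $1/(2\beta)$ | $T_K\lesssim T_{pp}$ as $\beta<\alpha$; $T_0\lesssim T_{ac}$ as $\nu\le1$ |
| III | $T_K,\ T_{ac}$ | $1/(2\alpha)$ | $T_{pp}\lesssim T_K$ as $\beta>\alpha$; $T_0\lesssim T_{ac}$ as $\nu\le1$ |
| IVa | $T_K,\ T_0$ | $1$ | $T_{pp}\lesssim T_0$ as $2\beta>1$ |
| IVb | $T_{pp},\ T_K$ | $\frac{1-2\alpha}{2\beta-2\alpha}$ | $T_0\lesssim T_K$ as $\nu\le1$ |

By (13), $\xi=(2\alpha\nu+1+(1-2\alpha)_+)^{-1}$. Evaluating either balanced term at $d=\mathfrak f^{\,\xi}$ gives the value of $\eta$ in Table 1. $\blacksquare$

## C Spectral measures of the deterministic equivalent

We use the following existence theorem. It is [18, Theorem 2.4] with mean matrix zero and variance profile $\sigma_{jk}^2=\lambda_j$.

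*For finite $v$ and $d$, there are unique probability measures $\tilde\mu,\mu_1,\dots,\mu_v$ on $[0,\infty)$ whose Stieltjes transforms $\tilde\psi,\psi_1,\dots,\psi_v$ satisfy, on $\mathbb C\setminus[0,\infty)$,*

$$\psi_j=\frac{-1}{z(1+\lambda_j\tilde\psi)},\qquad\tilde\psi=\frac{-1}{z\big(1+d^{-1}\sum_j\lambda_j\psi_j\big)}.$$

Then $m=-z\tilde\psi$ is the solution of (1), and $\psi_j=\mathscr R_j$.

*Proof of Lemma 2.1.* First let $v$ be finite. We have $m(-s)=\int\frac s{x+s}\,\tilde\mu(dx)$, which lies in $(0,1]$ and tends to $1$ as $s\to\infty$. Equation (1) says that $m(z)$ is a fixed point of

$$H_z(w)=1-\frac1d\sum_j\frac{\lambda_jw}{\lambda_jw-z}.$$

Let $\tau=\operatorname{Tr}D/d$, and take $d_0$ so large that $\tau\le\frac1{25}$. If $|z|\ge\frac32$ and $|w-1|\le\frac14$, then $|\lambda_jw-z|\ge|z|/6$. Therefore

$$|H_z(w)-1|\le\frac{15\tau}{2|z|}\le\frac15,\qquad|H_z'(w)|\le\frac{36\tau}{|z|}\le\frac{24}{25}.$$

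So $H_z$ is a contraction of this disc. Its fixed point is analytic in $|z|>\frac32$, real for real $z$, and equal to $1+O(1/z)$. It agrees with $m$ for large negative $z$, so it continues $m$ analytically. By Stieltjes inversion, $\tilde\mu$ and the $\mu_j$ put no mass on $(\frac32,\infty)$. The expansion $\mathscr R_j(z)=-z^{-1}-\lambda_jz^{-2}+O(z^{-3})$ shows that $\mu_j$ has mean $\lambda_j$.

If $2\alpha>1$ and $v\to\infty$, the contractions converge uniformly, and hence so do their fixed points. The measures then converge weakly on $[0,\frac32]$. Their limits have the same means and, by dominated convergence, satisfy the same equations. This covers $v=\infty$. $\blacksquare$

For $m=m(-s)$, equation (1) takes the form

$$d(1-m)=\sum_k\frac{\lambda_km}{\lambda_km+s}=\sum_k\int\frac x{x+s}\,\mu_k(dx).\tag{14}$$

*Proof of Lemma 2.2.* Write $x-\lambda_j=(x+s)-(\lambda_j+s)$ and expand the square. Since $\mu_j$ has mean $\lambda_j$,

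$$V_j(s)=\frac{(\lambda_j+s)^2}{\lambda_jm+s}-(\lambda_j+s)=\lambda_j(1-m)\,\frac{\lambda_j+s}{\lambda_jm+s}.$$

The last fraction lies in $[1,1/m]$. By (14) and $0<m\le1$, we have $m\,\varepsilon(s)\le1-m\le\varepsilon(s)$. In particular $m\ge\frac12$, and both bounds follow. $\blacksquare$

## D Estimates of the forcing and kernel functions

Define the measures $\mu_{\mathscr F}=\sum_j\lambda_jb_j^2\mu_j$ and $\mu_{\mathscr K}(dx)=x^2\sum_j\mu_j(dx)$. Cauchy's formula turns (2) into

$$\mathscr F(r)=\int q^r\,d\mu_{\mathscr F},\qquad\mathscr K(r)=\gamma^2B\int q^r\,d\mu_{\mathscr K}.\tag{15}$$

We first record some elementary sums. The function $\varepsilon$ is decreasing, and for all $s>0$,

$$\varepsilon(s)\le\frac1d\int_0^\infty\frac{dy}{1+sy^{2\alpha}}\lesssim\frac{s^{-1/(2\alpha)}}d\quad(2\alpha>1),\qquad
s\,\varepsilon(s)\le\frac{\operatorname{Tr}D}d\lesssim d^{-2\alpha}\quad(2\alpha<1).\tag{16}$$

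We may therefore fix a constant $A\ge2^{2\alpha}$ such that $s_*:=Ad^{-2\alpha}$ satisfies $\varepsilon(s_*)\le\frac1{12}$. Lemma 2.2 then applies to every $s\ge s_*$.

For $s\in[s_*,1]$, put $n=s^{-1/(2\alpha)}\in[1,d/2]$. Call mode $j$ *fast* if $j<n$, and *slow* if $n\le j\le v$. The slow modes are those with $\lambda_j\le s$. Each $j\le n$ contributes at least $\frac12$ to $d\,\varepsilon(s)$. This observation and comparison with integrals give

$$\varepsilon(s)\gtrsim\frac nd,\qquad\sum_{j\text{ slow}}\lambda_jb_j^2\asymp n^{-\rho}=s^p,\qquad\sum_{j\text{ slow}}\lambda_j^2\asymp\max\{n^{1-4\alpha},d^{1-4\alpha}\}=\Psi(s).\tag{17}$$

For $s\le s_*$, the definition of $\Phi$ gives $\Phi(s)\asymp\Phi(0)$.

### D.1 The forcing measure

**Proposition D.1.** *For $0<s\le1$, we have $\int e^{-x/s}\,d\mu_{\mathscr F}\lesssim\Phi(s)\lesssim\mu_{\mathscr F}([0,s])$.*

*Proof.* **Upper bound.** The integral is increasing in $s$, so it suffices to treat $s\ge s_*$. Consider separately $x\ge\lambda_j/2$ and $x<\lambda_j/2$, and use $e^{-x/s}\le s/(x+s)$ in the second case. This gives

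$$e^{-x/s}\le e^{-\lambda_j/(2s)}+\frac{4s}{\lambda_j^2}\,\frac{(x-\lambda_j)^2}{x+s}.$$

Apply this to the fast modes, and apply $e^{-x/s}\le1$ to the slow ones. By Lemma 2.2,

$$\int e^{-x/s}\,d\mu_{\mathscr F}\le\sum_{j\text{ slow}}\lambda_jb_j^2+\sum_{j<n}\lambda_j^{1+\beta/\alpha}e^{-\lambda_j/(2s)}+8s\,\varepsilon(s)\sum_{j<n}j^{-2\beta}.$$

The first sum is $O(s^p)$ by (17). Since $1+\beta/\alpha>0$, each term of the second is $O(s^{1+\beta/\alpha})$, so that sum is $O(ns^{1+\beta/\alpha})=O(s^p)$. If $2\beta<1$, the last term is $O(sn^{1-2\beta})=O(s^p)$. If $2\beta>1$, it is $O(s\,\varepsilon(s))$, which is $O(\Phi(s))$ by (16).

For the lower bound we treat the three terms of $\Phi$ in turn.

**Aligned features.** Let $s\in[s_*,1]$. Markov's inequality gives $\mu_j([0,2s])\ge\frac12$ for slow $j$. Hence $\mu_{\mathscr F}([0,2s])\gtrsim s^p$.

**Distorted features.** Let $\chi=1$ and $s\in[s_*,1]$. By (16) and (17), there is a constant $L\ge2$ with $\varepsilon(Ls)\le\varepsilon(s)/16$. We use only the mode $j=1$. On $[0,\frac32]$ we have $(x-1)^2\le1$, and for $x>Ls$ we have $x+Ls\le2(x+s)$. Therefore

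$$V_1(s)\le s^{-1}\mu_1([0,Ls])+2V_1(Ls).$$

Lemma 2.2 now gives

$$\mu_{\mathscr F}([0,Ls])\ge\mu_1([0,Ls])\ge s\Big(\frac{\varepsilon(s)}2-4\varepsilon(Ls)\Big)\ge\frac{s\,\varepsilon(s)}4\gtrsim d^{-1}s^{1-1/(2\alpha)}.$$

**Point mass at zero.** For any $s>0$, let $h=s/m(-s)$ and $J=\lceil c_0d\rceil\le v$. The first $J$ terms of (14) show that $J\lambda_J/(\lambda_J+h)\le d$. Thus $h\ge(c_0-1)\lambda_J\gtrsim d^{-2\alpha}$, and for $j\le d$,

$$\int\frac s{x+s}\,\mu_j(dx)=\frac h{\lambda_j+h}\gtrsim\frac{d^{-2\alpha}}{\lambda_j}.$$

Letting $s\downarrow0$ and summing gives $\mu_{\mathscr F}(\{0\})\gtrsim d^{-2\alpha}\sum_{j\le d}j^{-2\beta}\asymp\Phi(0)$.

Take $L=2$ if $\chi=0$. The three bounds show that $\mu_{\mathscr F}([0,Ls])\gtrsim\Phi(s)$ for all $0<s\le1$, where the last bound alone suffices for $s<s_*$. To finish, replace $s$ by $s/L$ and use $\Phi(s/L)\asymp\Phi(s)$. $\blacksquare$

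### D.2 The kernel measure

**Proposition D.2.** *For $0<s\le1$, we have $\int e^{-x/s}\,d\mu_{\mathscr K}\lesssim\Psi(s)$. For $3s_*\le s\le1$, we have $\mu_{\mathscr K}([0,s])\gtrsim\Psi(s)$.*

*Proof.* **Upper bound.** Let $s\ge s_*$. For the fast modes use $x^2e^{-x/s}\le s^2$. For the slow modes use

$$x^2e^{-x/s}\le2\lambda_j^2+2s\,\frac{(x-\lambda_j)^2}{x+s}.$$

By Lemma 2.2,

$$\int e^{-x/s}\,d\mu_{\mathscr K}\le ns^2+2\sum_{j\text{ slow}}\lambda_j^2+4s\,\varepsilon(s)\sum_{j\text{ slow}}\lambda_j .$$

The first term equals $n^{1-4\alpha}$. The last is $O(sn^{1-2\alpha})=O(n^{1-4\alpha})$ if $2\alpha>1$, and by (16) it is $O(d^{1-4\alpha})$ if $2\alpha<1$. By (17), the total is $O(\Psi(s))$.

For $s<s_*$, use $x^2e^{-x/s}\le2s^2x/(x+s)$ for every mode. By (14), the integral is at most $2ds^2$, which is $O(\Psi(s))$ because $s\lesssim d^{-2\alpha}$.

**Lower bound.** Let $s\in[s_*,1]$, and let $j$ be slow. For $x>3s$ we have $x-\lambda_j\ge2x/3$ and $x+s\le4x/3$, so $x\le3(x-\lambda_j)^2/(x+s)$. Hence

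$$\int_{(3s,\infty)}x\,\mu_j(dx)\le3V_j(s)\le6\lambda_j\varepsilon(s)\le\frac{\lambda_j}2 .$$

At least half of the mean of $\mu_j$ therefore comes from $[0,3s]$. The Cauchy–Schwarz inequality gives $\int_{[0,3s]}x^2\mu_j(dx)\ge\lambda_j^2/4$. Sum over the slow modes using (17), and replace $s$ by $s/3$. $\blacksquare$

### D.3 Proof of Proposition 2.1

We have

$$q(x)=(1-ax)^2+a^2x^2/B=1-ax\big(2-\gamma(B+1)x\big).$$

On $[0,\frac32]$, it follows that $\max\{0,1-2ax\}\le q(x)\le1-ax/2$. By (15), $\mathscr F$ and $\mathscr K$ are nonnegative and nonincreasing. Bernoulli's inequality and $1-y\le e^{-y}$ give $1-2arx\le q(x)^r\le e^{-arx/2}$. Hence

$$\tfrac12\,\mathbf 1_{[0,\,s_r/8]}(x)\le q(x)^r\le e^{3/2}e^{-x/s_r}\qquad(0\le x\le\tfrac32).$$

Integrate these bounds against $\mu_{\mathscr F}$ and $\mu_{\mathscr K}$, and apply Propositions D.1 and D.2. This gives the stated estimates. The lower bound on $\mathscr K$ requires $s_r\ge24s_*$. For large $d$, this holds whenever $ar\le c_*d^{2\alpha}$ with $c_*=1/(24A)$.

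Finally, summing the geometric series in (15) and using the means of the $\mu_j$, we obtain

$$\|\mathscr K\|=\sum_j\int\frac{\gamma x}{2-\gamma(B+1)x}\,\mu_j(dx)\in\Big[\tfrac12\gamma\operatorname{Tr}D,\ 2\gamma\operatorname{Tr}D\Big].\qquad\blacksquare$$
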